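# A short proof of the error estimate for deep neural network solutions of oscillatory Fredholm integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xu bounded the error of a deep neural network (DNN) solution of an oscillatory Fredholm integral equation by its training loss and an explicit quadrature term. We give a short, elementary proof of their theorem. The difference between the trapezoidal rules with steps $h$ and $h/2$ is an alternating sum, and because the phase is convex, one summation by parts bounds it. This replaces the seven lemmas of the original quadrature analysis. It also lowers the constant in one term of the estimate and removes the other term. In a separate argument, we prove the uniform stability hypothesis that Jiang and Xu assumed for a general constant multiplying the kernel.

**Keywords:** oscillatory Fredholm integral equation · deep neural network · trapezoidal rule · Kuzmin–Landau inequality

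## 1 Introduction

The aim of this paper is to simplify the proof of the main theorem of Jiang and Xu [1]. They solve an oscillatory Fredholm equation of the second kind by training a DNN on a trapezoidal discretization, and they bound the error in terms of the training loss and the quadrature error. The result is stated in three forms in [1, Theorems 5.6, 5.7 and 5.9], and with an explicit quadrature term in [1, Corollary 5.1]. We prove all four statements.

The difficulty is the quadrature estimate. The solution oscillates at the wavenumber of the kernel [2], the integrand has a corner, and the rule may use only a fixed number of nodes per wavelength. The proof in [1] removes the cell containing the corner and expands the integrand to order $m$ on the other cells. It then expands the even derivatives of the integrand, eliminates them using a recursively defined sequence, and bounds that sequence by a second recursion. The sequel [3] extends the residual estimates to multi-grade learning. We are not aware of an earlier simplification of the proof in [1].

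Our argument draws on two classical results about exponential sums. The first is van der Corput's comparison of such a sum with the corresponding integral, usually proved by Poisson summation or Fourier series; see [4, Chapter IV]. Lemma 4.1 below is an explicit inequality of this type. The second is the inequality of Kuzmin [5], which Landau [6] proved using a trigonometric identity and summation by parts; see [7] for an exposition. We apply Landau's device to the difference of two successive trapezoidal rules. The device requires convexity of the phase but no differentiability, so the corner needs no separate treatment. We carry out the computation in full and invoke neither result.

The passage from the quadrature error to the solution error is the standard residual argument, also used in [1]. Our additional result, a proof of [1, Hypothesis 5.1], adapts to the discrete equation Ursell's idea [8] of comparing the continuous equation with two Volterra equations; see also [2, Section 2].

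The paper has six sections. Sections 2 and 3 fix the equation and the learning model. Section 4 proves the quadrature estimate, and Section 5 derives the error estimate from it. Section 6 contains closing remarks.

## 2 The Oscillatory Fredholm Integral Equation

In this section, we specify the equation and the assumption on its solution.

Let $I:=[-1,1]$, $\lambda\in\mathbb C$, $\kappa\ge1$ and $f\in C(I)$. Throughout, $y\in C(I)$ satisfies

$$
(\mathcal I-\lambda\mathcal K)y=f,\qquad (\mathcal Kg)(s):=\int_I e^{i\kappa|s-t|}g(t)\,dt. \tag{1}
$$

For $\tau>0$, let $W_\tau$ be the set of functions $w:I\to\mathbb C$ such that

$$
|w(t)|\le\tau,\qquad |w(t)-w(t')|\le\tau|t-t'|,\qquad t,t'\in I.
$$

The explicit estimate concerns solutions of the form

$$
y(s)=u_1(s)+u_2(s)e^{i\kappa s}+u_3(s)e^{-i\kappa s},\qquad u_1,u_2,u_3\in W_\tau. \tag{2}
$$

The same form is assumed in [1], with $|u_j^{(l)}|\le\tau$ for $0\le l\le m$, where $m\ge1$. That condition implies $u_j\in W_\tau$.

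## 3 The DNN Learning Model

This section recalls the discretization used in [1].

The trapezoidal rule on $I$ with $p$ cells is

$$
Q_p\phi:=\sum_{l=0}^p\rho_l\,\phi(s_l),\qquad s_l:=-1+\frac{2l}{p},
$$

where $\rho_0=\rho_p:=1/p$ and $\rho_l:=2/p$ otherwise. It defines the discrete operator

$$
(\mathcal K_pg)(s):=\sum_{l=0}^p\rho_l\,e^{i\kappa|s-s_l|}g(s_l).
$$

The model has parameters $\Gamma\ge0$, $\beta\ge1$, $\gamma\ge\Gamma+3$ and an integer $q\ge1$, and it uses

$$
p:=\lceil\gamma\kappa^\beta\rceil,\qquad N:=qp+1. \tag{3}
$$

The training set $X:=\{-1+2j/(qp):0\le j\le qp\}$ has $N$ points and contains every node $s_l$. We put

$$
\|g\|_N:=\Big(\frac1N\sum_{x\in X}|g(x)|^2\Big)^{1/2}.
$$

Training produces a network $\tilde y^*\in C(I)$ with residual

$$
\tilde e^*:=f-(\mathcal I-\lambda\mathcal K_p)\tilde y^* \tag{4}
$$

and training loss $\|\tilde e^*\|_N^2$. We use no other property of $\tilde y^*$.

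Since $\mathcal K_pg$ depends only on the values of $g$ on $X$, the operator $\mathcal K_p$ induces a matrix $\mathbf K$ acting on $\mathbb C^X$. Set $\mathbf M_\kappa:=\mathbf I-\lambda\mathbf K$. The matrix norm induced by $\|\cdot\|_N$ is the spectral norm $\|\cdot\|_2$. Finally, $S(\lambda)$ denotes the set of $\kappa\ge1$ for which

$$
\mathbf A_\kappa:=\lambda\big[e^{i\kappa|s_j-s_l|}\big]_{j,l=0}^p-\operatorname{diag}(1/\rho_0,\dots,1/\rho_p)
$$

is nonsingular. This is the matrix written $\mathbf A_{p+1}(e^{2i\kappa/p};\lambda)$ in [1].

## 4 Quadrature of Oscillatory Integrals

We now estimate the quadrature error. In this section, $p$ is any positive integer.

**Lemma 4.1.** *If $w\in W_\tau$ and $\psi:I\to\mathbb R$ is convex with Lipschitz constant at most $p$, then $\phi:=we^{i\psi}$ satisfies*

$$
\Big|\int_I\phi(t)\,dt-Q_p\phi\Big|\le\frac{5\tau}{p}.
$$

*Proof.* Fix an integer $n\ge p$. For $0\le j\le2n$, put $t_j:=-1+j/n$ and $a_j:=(-1)^j\phi(t_j)$. Comparing the weights of the two rules gives

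$$
2n\,(Q_n\phi-Q_{2n}\phi)=\sum_{j=0}^{2n-1}(a_j+a_{j+1}). \tag{5}
$$

Let $\theta_j:=\frac12\big(\psi(t_{j+1})-\psi(t_j)\big)$ and $c_j:=\tan\theta_j$. Since $|\theta_j|\le1/2<\pi/6$, we have $\cos\theta_j\ge\sqrt3/2$ and $|c_j|\le1/\sqrt3$. Since $\psi$ is convex, the $c_j$ are nondecreasing.

By the choice of $\theta_j$,

$$
\big|e^{i\theta_j}a_j+e^{-i\theta_j}a_{j+1}\big|=|w(t_j)-w(t_{j+1})|\le\frac{\tau}{n}.
$$

Dividing by $\cos\theta_j$, we obtain

$$
\big|(a_j+a_{j+1})+ic_j(a_j-a_{j+1})\big|\le\frac{2\tau}{\sqrt3\,n}. \tag{6}
$$

Summation by parts, together with $|a_j|\le\tau$ and the monotonicity of the $c_j$, yields

$$
\begin{aligned}
\Big|\sum_{j=0}^{2n-1}c_j(a_j-a_{j+1})\Big|
&=\Big|c_0a_0+\sum_{j=1}^{2n-1}(c_j-c_{j-1})a_j-c_{2n-1}a_{2n}\Big|\\
&\le\tau\big(|c_0|+(c_{2n-1}-c_0)+|c_{2n-1}|\big)\le\frac{4\tau}{\sqrt3}.
\end{aligned} \tag{7}
$$

By (7) and the $2n$ inequalities (6), the sum in (5) has modulus at most $8\tau/\sqrt3<5\tau$. Because $\phi$ is continuous, $Q_n\phi\to\int_I\phi$ as $n\to\infty$. Taking $n=p,2p,4p,\dots$, we conclude that

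$$
\Big|\int_I\phi(t)\,dt-Q_p\phi\Big|\le\sum_{k=0}^\infty\frac{5\tau}{2^{k+1}p}=\frac{5\tau}{p}. \qquad\square
$$

The lemma applies directly to the class of oscillatory functions considered in [1].

**Proposition 4.1.** *Let $\chi(t):=\sum_{j=1}^r w_j(t)e^{i\alpha_j\kappa t}$, where $w_j\in W_\tau$ and the $\alpha_j$ are real with $|\alpha_j|\le1+\Gamma$. If $p\ge(\Gamma+2)\kappa$, then*

$$
\|(\mathcal K-\mathcal K_p)\chi\|_\infty\le\frac{5r\tau}{p}.
$$

*Proof.* Fix $s\in I$. Each phase $t\mapsto\kappa(\alpha_jt+|s-t|)$ is convex with Lipschitz constant at most $(\Gamma+2)\kappa\le p$. Apply Lemma 4.1 to each of the $r$ terms. $\square$

For comparison, [1, Proposition 4.1] assumes $p\ge(\Gamma+2)\kappa+1$ and gives the larger bound

$$
\frac{44r\tau}{5p}+\frac{27r\tau}{5}\Big(\frac{(\Gamma+2)\kappa+1}{p}\Big)^m.
$$

## 5 Analysis of the Learning Model

This section establishes the error estimate for $\tilde y^*$. We choose $p$ and $N$ by (3) and define

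$$
\eta:=2|\lambda|\sqrt{q+\frac1{\lceil\gamma\rceil}},
$$

which is independent of $\kappa$. We first give two conditions for the invertibility of $\mathbf M_\kappa$.

**Lemma 5.1.** *If $\kappa\in S(\lambda)$, then $\mathbf M_\kappa$ is invertible. If $\eta<1$, then for every $\kappa\ge1$ the matrix $\mathbf M_\kappa$ is invertible and $\|\mathbf M_\kappa^{-1}\|_2\le1/(1-\eta)$.*

*Proof.* Suppose that $\kappa\in S(\lambda)$ and $\mathbf M_\kappa g=0$. At the nodes, this equation reads $\mathbf A_\kappa[\rho_lg(s_l)]_{l=0}^p=0$. Hence $g$ vanishes at the nodes, and $g=\lambda\mathbf Kg=0$.

For the second assertion, note that $\sum_l\rho_l^2\le4/p$ and $p\ge\lceil\gamma\rceil$. For every $\lambda$ and every $g\in\mathbb C^X$, the Cauchy–Schwarz inequality gives

$$
\|\lambda\mathbf Kg\|_N\le\|\lambda\mathbf Kg\|_\infty\le|\lambda|\sqrt{\frac{4N}{p}}\,\|g\|_N\le\eta\|g\|_N. \tag{8}
$$

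Therefore $\|\mathbf M_\kappa g\|_N\ge(1-\eta)\|g\|_N$. $\square$

We can now prove the main theorem.

**Theorem 5.2.** *If $\mathbf M_\kappa$ is invertible, and in particular if $\kappa\in S(\lambda)$, then*

$$
\|y-\tilde y^*\|_N\le\|\mathbf M_\kappa^{-1}\|_2\Big(\|\tilde e^*\|_N+|\lambda|\,\|(\mathcal K-\mathcal K_p)y\|_\infty\Big). \tag{9}
$$

*If $\eta<1$, then (9) holds for every $\kappa\ge1$ with $1/(1-\eta)$ in place of $\|\mathbf M_\kappa^{-1}\|_2$.*

*Proof.* By (1) and (4),

$$
(\mathcal I-\lambda\mathcal K_p)(y-\tilde y^*)=\tilde e^*+\lambda(\mathcal K-\mathcal K_p)y.
$$

Restrict this identity to $X$, apply $\mathbf M_\kappa^{-1}$, and use $\|\cdot\|_N\le\|\cdot\|_\infty$. This proves (9). The remaining assertions follow from Lemma 5.1. $\square$

Estimate (9) is [1, Theorem 5.6]. Hypothesis 5.1 of [1] asks for constants $C$ and $\kappa_0$ such that $\|\mathbf M_\kappa^{-1}\|_2\le C$ for all $\kappa\in S(\lambda)\cap[\kappa_0,\infty)$. Inserting this bound in (9) gives [1, Theorem 5.7]. The assumptions of [1, Theorem 5.9] include $q<1/(4|\lambda|^2)-1/\lceil\gamma\rceil$, which says that $\eta<1$. That theorem is thus contained in the last assertion of Theorem 5.2.

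The quadrature estimate makes the bound explicit.

**Corollary 5.1.** *If $y$ has the form (2) and $\eta<1$, then for every $\kappa\ge1$,*

$$
\|y-\tilde y^*\|_N\le\frac1{1-\eta}\Big(\|\tilde e^*\|_N+\frac{15\tau|\lambda|}{\gamma\kappa^\beta}\Big). \tag{10}
$$

*Proof.* Since $p\ge\gamma\kappa^\beta\ge(\Gamma+2)\kappa$, Proposition 4.1 with $r=3$ gives $\|(\mathcal K-\mathcal K_p)y\|_\infty\le15\tau/(\gamma\kappa^\beta)$. Now apply Theorem 5.2. $\square$

Since $15<132/5$, estimate (10) implies, for every $m\ge1$, the conclusion of [1, Corollary 5.1]:

$$
\|y-\tilde y^*\|_N\le\frac1{1-\eta}\Big(\|\tilde e^*\|_N+\frac{132\tau|\lambda|}{5\gamma\kappa^\beta}+\frac{81\tau|\lambda|(\Gamma+3)^m}{5\gamma^m\kappa^{m(\beta-1)}}\Big). \tag{11}
$$

This completes the proof of the theorem of Jiang and Xu in all four forms.

We end the section with a supplement that was not needed above: Hypothesis 5.1 of [1] holds for every $\lambda$.

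**Proposition 5.1.** *Let $\lambda\in\mathbb C$ and $\kappa_0:=\max\{1,\,2(|\lambda|+4|\lambda|^2)e^{4|\lambda|}\}$. If $\kappa\ge\kappa_0$, then $\mathbf M_\kappa$ is invertible and*

$$
\|\mathbf M_\kappa^{-1}\|_2\le1+2\eta e^{4|\lambda|}.
$$

*Proof.* Order $X$ increasingly and split $\mathbf K=\mathbf L+\mathbf D+\mathbf U$ into its strictly lower triangular, diagonal and strictly upper triangular parts. Then

$$
\mathbf M_\kappa=(\mathbf I-\lambda\mathbf L)(\mathbf I-\lambda\mathbf U)-\lambda\mathbf D-\lambda^2\mathbf L\mathbf U. \tag{12}
$$

We estimate the terms in the maximum norm. Since $\sum_l\rho_l=2$, both $\|\mathbf L^n\|_\infty$ and $\|\mathbf U^n\|_\infty$ are at most

$$
\sum_{l_1<\dots<l_n}\rho_{l_1}\cdots\rho_{l_n}\le\frac{2^n}{n!}.
$$

By the Neumann series, $\mathbf I-\lambda\mathbf L$ and $\mathbf I-\lambda\mathbf U$ have inverses of norm at most $e^{2|\lambda|}$. Since $p\ge3\kappa$, we also have $\|\mathbf D\|_\infty\le2/p\le1/\kappa$.

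For $x\in X$,

$$
(\mathbf L\mathbf Ug)(x)=\sum_{k=0}^p\rho_k\,e^{i\kappa(x+s_k)}g(s_k)\sum_{l:\,s_l<\min\{x,s_k\}}\rho_l\,e^{-2i\kappa s_l}.
$$

When the inner sum is nonempty, doubling its first term makes it a geometric sum with ratio $e^{-4i\kappa/p}$. Using $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we bound its modulus by

$$
\frac{2}{p\sin(2\kappa/p)}+\frac1p\le\frac{\pi}{2\kappa}+\frac1{3\kappa}\le\frac2\kappa.
$$

Thus $\|\mathbf L\mathbf U\|_\infty\le4/\kappa$. For $\kappa\ge\kappa_0$, identity (12) now gives

$$
\|\mathbf M_\kappa g\|_\infty\ge\Big(e^{-4|\lambda|}-\frac{|\lambda|+4|\lambda|^2}{\kappa}\Big)\|g\|_\infty\ge\frac12e^{-4|\lambda|}\|g\|_\infty.
$$

Hence $\mathbf M_\kappa$ is invertible and $\|\mathbf M_\kappa^{-1}\|_\infty\le2e^{4|\lambda|}$. Finally, $\mathbf M_\kappa^{-1}g=g+\mathbf M_\kappa^{-1}(\lambda\mathbf Kg)$, so (8) yields

$$
\|\mathbf M_\kappa^{-1}g\|_N\le\|g\|_N+2e^{4|\lambda|}\|\lambda\mathbf Kg\|_\infty\le\big(1+2\eta e^{4|\lambda|}\big)\|g\|_N. \qquad\square
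$$

Consequently, for solutions of the form (2), estimate (10) holds for every $\lambda\in\mathbb C$ and $\kappa\ge\kappa_0$ with $1+2\eta e^{4|\lambda|}$ in place of $1/(1-\eta)$. This is consistent with the growth of $\|\mathbf M_\kappa^{-1}\|_2$ observed numerically in [1] for $\lambda\ge3$, since $\kappa_0$ exceeds $10^7$ already for $\lambda=3$.

## 6 Concluding Remarks

We proved the error estimate of Jiang and Xu from one quadrature lemma, the Cauchy–Schwarz inequality and the residual identity. The proof requires only Lipschitz amplitudes, and it shows that the last term of (11) can be dropped. This matters for the choice $\beta=1$ used in the experiments of [1]. For fixed $m$, that term does not decay with $\kappa$, whereas the quadrature term in (10) is $O(1/\kappa)$. We also showed that the stability hypothesis of [1] holds for every $\lambda$. As in [1], the estimates measure the error on the training set and make no claim about how small a loss the optimization attains.
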